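# A square-root law for regret against the envelope oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Envelope methods use the error covariance matrix $\Sigma$ of a multivariate linear regression to estimate the coefficients more efficiently. The basic envelope estimators are equivariant under rotations of the response. None of them can therefore outperform the *envelope oracle*, the Bayes estimator that has a uniform prior on the orthogonal basis and is told the remaining parameters. We study how closely this oracle can be approached from the data alone, with normal errors and squared error loss for the fitted values. For $n$ observations, $r$ responses and $p\le n-3$ predictors, we give a closed-form estimator whose risk exceeds that of the oracle by at most $Cp$ times the sum of the $\lceil\sqrt{p(n+r)}\log^2(n+r)\rceil$ largest eigenvalues of $\Sigma$. The constant $C$ is universal, and the bound holds for every coefficient matrix and every positive definite $\Sigma$, also when $n<r$. If $r=O(n)$, $n\ge 2p+4$ and $n$ is large, the bound is minimax optimal up to logarithmic factors over every class defined by upper bounds on the eigenvalues of $\Sigma$. The main tool is a new inequality for the matrix Bingham distribution, valid for all values of its parameters.

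*Key words and phrases.* Envelope model, equivariant estimation, matrix Bingham distribution, minimax regret, oracle inequality.

## 1. Introduction

### 1.1. Background

Suppose that we observe

$$Y_i=\mu+\beta X_i+\varepsilon_i,\qquad i=1,\dots,n, \tag{1}$$

with responses $Y_i\in\mathbb R^r$, nonrandom predictors $X_i\in\mathbb R^p$ and independent $N(0,\Sigma)$ errors. The parameters $\mu$, $\beta$ and $\Sigma\succ0$ are unknown. The envelope model of Cook, Li and Chiaromonte [9] ties $\beta$ to $\Sigma$ through

$$\beta=\Gamma\eta,\qquad \Sigma=\Gamma\Omega\Gamma^T+\Gamma_0\Omega_0\Gamma_0^T, \tag{2}$$

where $[\Gamma\ \ \Gamma_0]$ is orthogonal and $\Gamma$ has $u$ columns. The residuals then carry information about $\beta$, and the gain over least squares can be very large. The choice $u=r$ imposes no restriction.

Khare, Pal and Su [14] took $\Omega$ and $\Omega_0$ to be diagonal and placed a matrix Bingham prior on $[\Gamma\ \ \Gamma_0]$. In their simulations the posterior mean showed substantial gains, even with $n<r$. Other Bayesian formulations [6], averaging over $u$ [11] and regularized envelopes [16] have been developed since. This raises the question of how much of the conceivable gain can be realized from a finite sample.

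The parameterization in [14] supplies a benchmark. Keep the uniform prior on $[\Gamma\ \ \Gamma_0]$, and reveal the true $u$, $\eta$, $\Omega$ and $\Omega_0$. We call the resulting posterior mean the *envelope oracle*. At the true parameter, it has the smallest risk among all estimators that are equivariant under rotations and translations of the response. The excess risk of an estimator over this oracle is its *regret*. The size of the regret matters. Envelopes are most useful when their risk is a small fraction of the least squares risk, and it is then not enough to know that the regret is small relative to least squares.

Comparison with the best equivariant rule goes back to Robbins [22] and Stein [23]. When $p=1$ and $\Sigma=I$ is known, James–Stein shrinkage approaches that rule in high dimensions; see Beran [1]. For unknown $\Sigma$, Chételat and Wells [7] proved dominance results with $n<r$, and Bodnar, Okhrin and Parolya [2] obtained asymptotically optimal rules within a family of linear shrinkage estimators. Equivariant oracles are also standard in covariance estimation [17, 25], where equivariance forces the estimator to be diagonal in the sample eigenbasis. No such reduction is available for $\beta$. Each coordinate of an equivariant estimator in that basis may depend nonlinearly on all least squares coordinates and all sample eigenvalues.

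This paper has three results. First, we construct an explicit estimator whose regret is at most a constant times the least squares risk along the leading $\sqrt{p(n+r)}\log^2(n+r)$ principal components of $\Sigma$ (Theorem 1). No envelope structure, eigenvalue gap, bound on the condition number or bound on $\beta$ is assumed. Second, when $r=O(n)$, $n\ge2p+4$ and $n$ is large, we show that this is optimal up to logarithms for every prescribed decay of the eigenvalues (Theorem 2 and Corollary 1). In this range, everything the oracle knows is worth about $\sqrt{np}$ principal components in the worst case. Lastly, we prove an inequality for the matrix Bingham distribution (Theorem 3). It shows that $\Sigma^{-1}$ is close to a scalar, in spectral norm, on most narrow spectral windows of the residual covariance matrix. This inequality is the source of the square root.

We collect notation and standard facts in Section 1.2. Section 2 expresses the problem in the residual eigenbasis. The estimator and the three theorems are presented in Section 3, and some consequences in Section 4. Section 5 contains the proofs.

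### 1.2. Some relevant distributions

We write $|\cdot|$ for the Frobenius norm and $\|\cdot\|$ for the spectral norm. The letters $C$ and $c$ denote positive universal constants that may change from line to line. The eigenvalues of $A\succeq0$ are $\lambda_1(A)\ge\lambda_2(A)\ge\cdots$, continued by zeros, and

$$\|A\|_{(k)}=\lambda_1(A)+\dots+\lambda_k(A).$$

Since $A\preceq(A-\lambda_k(A) I)_++\lambda_k(A)I$, we have

$$\operatorname{tr}(HA)\le\Big(1+\frac{\operatorname{tr}H}{k}\Big)\|A\|_{(k)}\qquad\text{whenever }0\preceq H\preceq I. \tag{3}$$

The *spread* $\operatorname{spr}(A)$ of a symmetric matrix is its largest eigenvalue minus its smallest.

**Definition 1.** Let $L$ be a diagonal $d\times d$ matrix and let $\Psi\succeq0$. A random orthogonal matrix $O$ has the matrix Bingham distribution $B_d(\Psi,L)$ if its density with respect to Haar measure is proportional to $\exp\{-\operatorname{tr}(LO^T\Psi O)/2\}$.

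We use the following facts. For (F1)–(F3), see [3, 21, 24]. Fact (F4) is due to Koltchinskii and Lounici [15].

**(F1)** If $G$ is an $a\times b$ standard normal matrix, then $P(\|G\|>\sqrt a+\sqrt b+t)\le e^{-t^2/2}$ for $t\ge0$, and hence $E\|G\|^2\le C(a+b)$. If $b\ge a+2$, then $E\operatorname{tr}(GG^T)^{-1}=a/(b-a-1)$.

**(F2)** If $v$ is a normal vector whose covariance matrix has norm at most $\sigma^2$, then $\operatorname{Var}|v|\le\sigma^2$ and $P(\big||v|-E|v|\big|>t)\le2e^{-t^2/(2\sigma^2)}$.

**(F3)** The unit sphere of $\mathbb R^b$ has a $1/4$-net with at most $9^b$ points. For symmetric $A$, replacing a unit vector $v$ by a nearest net point changes $v^TAv$ by at most $\|A\|/2$.

**(F4)** If $\hat\Lambda$ is the second moment matrix of $m$ independent $N(0,\Lambda)$ vectors, then

$$E\|\hat\Lambda-\Lambda\|\le C\{(\|\Lambda\|\operatorname{tr}\Lambda/m)^{1/2}+\operatorname{tr}\Lambda/m\}.$$

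## 2. A reparameterization of the regression model

Let $\mathbb Y$ and $\mathbb X$ have rows $Y_i^T$ and $X_i^T$. Throughout, $\mathbb X$ is centered and has rank $p\geq 1$, and $m=n-p-2\ge1$. Complete the columns of $n^{-1/2}1_n$ and $\mathbb X(\mathbb X^T\mathbb X)^{-1/2}$ to an orthonormal basis of $\mathbb R^n$, using a nonrandom vector $h_0$ and a nonrandom $n\times m$ matrix $H_0$. Put

$$Z=\mathbb Y^T\mathbb X(\mathbb X^T\mathbb X)^{-1/2},\qquad e=\mathbb Y^Th_0,\qquad V=\mathbb Y^TH_0,\qquad S=VV^T.$$

Then $Z=\Theta+W$ with $\Theta=\beta(\mathbb X^T\mathbb X)^{1/2}$, and the columns of $[W\ e\ V]$ are independent $N(0,\Sigma)$ vectors. The usual residual sum of squares matrix is $S+ee^T$.

We identify an estimator $\hat\beta$ with $\hat\Theta=\hat\beta(\mathbb X^T\mathbb X)^{1/2}$ and use the risk

$$R(\hat\Theta)=E|\hat\Theta-\Theta|^2=E\sum_{i=1}^n|\hat\beta X_i-\beta X_i|^2.$$

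The least squares estimator $Z$ has risk $p\operatorname{tr}\Sigma$.

**Definition 2.** An estimator is *equivariant* if replacing every $Y_i$ by $OY_i+a$, with $O$ orthogonal and $a\in\mathbb R^r$, multiplies it on the left by $O$. The *oracle risk* $R^*=R^*(\beta,\Sigma)$ is the infimum of the risks at $(\beta,\Sigma)$ of all equivariant estimators.

The infimum is taken separately at each parameter value. An equivariant estimator has constant risk on the orbit $\{(O\beta,O\Sigma O^T)\}$, and the Bayes rule for the uniform prior on that orbit is equivariant. Hence $R^*$ is the risk of the envelope oracle.

**Remark 1.** Wherever they are well defined, the envelope maximum likelihood estimator and the posterior mean under the uniform Haar prior of [14] are equivariant. This remains true when $u$ is selected by AIC, BIC or DIC. Ridge and reduced rank estimators are equivariant as well. Procedures that favor specified directions, such as sparse estimators or those with an informative prior on $\Gamma$, are outside the class.

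Let $\ell_1\ge\dots\ge\ell_r\ge0$ be the eigenvalues of $S$, and let $L=\operatorname{diag}(\ell_1,\dots,\ell_r)$. Given the data, draw $U$ uniformly among the orthogonal matrices satisfying $S=ULU^T$. Define

$$z=U^TZ,\qquad y=U^Te,\qquad \xi=U^TW,\qquad \mathcal D=\sigma(L,z,y).$$

**Lemma 1.** *Given $L$, the matrix $U$ has the $B_r(\Sigma^{-1},L)$ distribution. Moreover,*

$$R^*\ge E\big|\xi-E[\xi\mid\mathcal D]\big|^2 .$$

## 3. Regret bounds for the regression coefficients

### 3.1. The window estimator and its regret

Set

$$N=n+r,\qquad J=\lceil5\log_2N\rceil,\qquad q=\big\lceil\sqrt{N/p}\,\log N\big\rceil,\qquad k=\big\lceil\sqrt{pN}\log^2N\big\rceil .$$

We divide $[0,\ell_1]$ into *windows* of three kinds.

- For $j=1,\dots,J$, the *octave* $(2^{-j}\ell_1,2^{1-j}\ell_1]$ is cut into $q$ half-open windows of equal length.
- The interval $(0,2^{-J}\ell_1]$ is the *low* window.
- The set $\{0\}$ is the *null* window.

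A *block* $B$ is a nonempty set consisting of all indices $i$ for which $\ell_i$ lies in a given window. Let $b_B$ be its size and $P_B$ the corresponding spectral projection of $S$. The number of blocks is at most

$$Jq+2\le Ck/p. \tag{4}$$

For a matrix $x$ and $t\ge0$, let $g_t(x)$ be obtained by replacing each nonzero singular value $\sigma$ of $x$ by $\min(\sigma,t/\sigma)$. The *window estimator* is

$$\hat\Theta_{\rm w}=Z-\sum_B g_{|P_Be|^2}(P_BZ). \tag{5}$$

In each block, this is a positive-part form of the Efron–Morris estimator [12], with the noise level estimated from the one reserved residual $e$. Blockwise shrinkage in a fixed basis is classical [5], and Matsuda [19] studied its Efron–Morris version. Computing (5) requires one eigendecomposition and one singular value decomposition per block. It involves no choice of $u$ and no optimization or sampling on a manifold.

**Theorem 1.** *In model (1), for all $r,p\ge1$, $n\ge p+3$, $\beta\in\mathbb R^{r\times p}$ and $\Sigma\succ0$,*

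$$R(\hat\Theta_{\rm w})\le R^*(\beta,\Sigma)+Cp\,\|\Sigma\|_{(k)},$$

*where $C$ is a universal constant.*

The quantity $p\|\Sigma\|_{(k)}$ is the part of the least squares risk incurred along the first $k$ principal components of $\Sigma$.

### 3.2. A lower bound and the minimax regret

The next result applies to all estimators, equivariant or not.

**Theorem 2.** *There is a universal $c_0\in(0,1)$ with the following property. Let $n\ge2p+4$, let $\sigma,\epsilon>0$, and let $u$ be an integer with*

$$1\le u\le\min\{r,\ c_0\sqrt{np/\log n}\}.$$

*For every estimator $\hat\Theta$, there is an envelope model (2) of dimension at most $u$, with $\|\Omega\|\le\sigma^2$ and $\|\Omega_0\|\le\epsilon$, at which*

$$R(\hat\Theta)-R^*\ge pu\sigma^2/128 .$$

Given $a_1\ge\dots\ge a_r>0$, put $a_j=0$ for $j>r$, and define the minimax regret

$$\operatorname{Reg}(a)=\inf_{\hat\Theta}\ \sup\big\{R(\hat\Theta)-R^*(\beta,\Sigma):\ \mu,\beta\text{ arbitrary},\ \lambda_j(\Sigma)\le a_j\text{ for all }j\big\}.$$

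**Corollary 1.** *There is a universal $n_0$ such that, if $n\ge\max(n_0,2p+4)$ and $r\le\gamma n$, then for every such sequence $a$,*

$$\frac{c}{\log^{3/2}n}\;p\sum_{j\le\sqrt{np}}a_j\ \le\ \operatorname{Reg}(a)\ \le\ C_\gamma\log^2 n\;\;p\sum_{j\le\sqrt{np}}a_j .$$

*Here $C_\gamma$ depends only on $\gamma$. The upper bound is achieved by $\hat\Theta_{\rm w}$, which does not depend on $a$.*

**Remark 2.** Three questions are not settled here. The logarithmic factors in Corollary 1 do not match, and we have not tuned the windows for moderate samples. When $r\gg n$, Theorem 1 remains valid, but we do not know whether it is sharp. Finally, if the envelope dimension is known to be much smaller than $\min(r,\sqrt{np})$, a smaller regret may be attainable.

### 3.3. An inequality for the matrix Bingham distribution

The estimator (5) ignores how the individual eigenvectors are placed within a block. To prove Theorem 1, we must show that the oracle gains little from them. Lemma 3 below reduces this to bounding the spread of $\Sigma^{-1}$ on each block, and the next theorem provides the bound.

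**Theorem 3.** *Let $O\sim B_d(\Psi,L)$, with any diagonal $L$ and any $\Psi\succeq0$. Partition the real line into consecutive intervals of length $\Delta>0$, and group the indices $1,\dots,d$ into blocks according to the interval containing $L_{ii}$. Let $b_B$ be the size of block $B$, and let $\rho_B$ be the spread of the principal submatrix of $O^T\Psi O$ indexed by $B$. Then*

$$E\sum_B\min\Big\{b_B,\ \frac{\Delta^2\rho_B^2}{b_B}\Big\}\le C\,\Delta\,\|\Psi\|\log^2(2d).$$

The dimension enters the right-hand side only through the logarithm, and the range of $L$ does not enter at all.

In random matrix theory, statements that a fixed matrix looks scalar on neighboring eigenvectors are known as quantum unique ergodicity or eigenstate thermalization [4, 8]. See [10] for sample covariance matrices. Those results rely on local laws and, for general population covariances, on regularity of the spectrum. Theorem 3 is an averaged statement and requires no such regularity. Its starting point is the known monotonicity of orbital integrals under majorization [18, 20]. We apply a quantitative form of this monotonicity to many rank two perturbations at once.

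## 4. Examples and consequences

### 4.1. Flat and decaying spectra

Assume the conditions of Corollary 1. If $a_j=1$ for $j\le r$, the minimax regret is

$$p\min\{r,\sqrt{np}\}$$

up to logarithmic factors, while the maximal least squares risk is $pr$. Thus the regret essentially stops growing once the number of responses passes $\sqrt{np}$. If $a_j=j^{-\alpha}$ with $0<\alpha<1$, the two quantities become $p\min\{r,\sqrt{np}\}^{1-\alpha}$ and $pr^{1-\alpha}$, again up to logarithms.

### 4.2. Large efficiency gains

Suppose that $p$ is fixed, $r\asymp n$ and $\|\Sigma\|=O(\operatorname{tr}\Sigma/r)$. The material variances in $\Omega$ may be arbitrarily small. Let $\delta$ be any equivariant estimator, such as one of those in Remark 1, and let $\varphi_n=p\operatorname{tr}\Sigma/R(\delta)$ be its efficiency relative to least squares. Theorem 1 gives

$$\frac{R(\hat\Theta_{\rm w})}{R(\delta)}\le1+O\Big(\frac{\varphi_n\log^2n}{\sqrt n}\Big).$$

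The window estimator therefore reproduces every efficiency factor $\varphi_n=o(\sqrt n/\log^2n)$, including diverging ones, without being told that an envelope exists.

### 4.3. Posterior means

Let $\pi$ be a proper prior on $(\beta,\Sigma)$ that is invariant under $(\beta,\Sigma)\mapsto(O\beta,O\Sigma O^T)$ and satisfies $\int\operatorname{tr}\Sigma\,d\pi<\infty$. Give $\mu$ a flat prior. The posterior mean $\hat\Theta_\pi=E[\Theta\mid Z,e,V]$ is equivariant. By the orthogonality property of conditional expectations and Theorem 1,

$$\int E|\hat\Theta_{\rm w}-\hat\Theta_\pi|^2\,d\pi=\int\{R(\hat\Theta_{\rm w})-R(\hat\Theta_\pi)\}\,d\pi\le Cp\int\|\Sigma\|_{(k)}\,d\pi .$$

In this prior-averaged sense, the single formula (5) approximates the posterior mean under every such prior.

## 5. Technical proofs

### 5.1. Proof of Lemma 1

When $\Sigma=I$, the matrix $U$ is Haar distributed and independent of $L$. For general $\Sigma$, the likelihood ratio of $V$ is proportional to $\exp\{-\operatorname{tr}(\Sigma^{-1}S)/2+\operatorname{tr}(L)/2\}$, and the rule for drawing $U$ given $V$ is unchanged. This proves the first assertion.

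An equivariant estimator is a function $\delta(Z,e,V)$, and its loss equals

$$|\delta(z,y,U^TV)-U^T\Theta|^2=|\xi-\{z-\delta(z,y,U^TV)\}|^2 .$$

Given $(L,U,W,e)$, the matrix $U^TV$ satisfies $(U^TV)(U^TV)^T=L$, and its law is invariant under right multiplication by orthogonal matrices. These properties determine that law as a function of $L$ alone. Hence $E[\xi\mid\mathcal D,U^TV]=E[\xi\mid\mathcal D]$, and the second assertion follows. ∎

### 5.2. Proof of Theorem 1

Let $U_B$ consist of the columns of $U$ indexed by $B$, and let $z_B,y_B,\xi_B$ be the corresponding rows of $z,y,\xi$. Let $\Pi_B$ be the projection of $\mathbb R^{b_B}$ onto the column space of $[z_B\ y_B]$, and put $Q_B=I-\Pi_B$. These projections are $\mathcal D$-measurable.

The columns of $g_t(z_B)$ lie in the range of $\Pi_B$, so

$$R(\hat\Theta_{\rm w})=E\sum_B\big\{|Q_B\xi_B|^2+|\Pi_B\xi_B-g_{|y_B|^2}(z_B)|^2\big\}.$$

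By Lemma 1,

$$R^*\ge E\sum_B\big\{|Q_B\xi_B|^2-|E[Q_B\xi_B\mid\mathcal D]|^2\big\}.$$

Subtracting gives

$$R(\hat\Theta_{\rm w})-R^*\le E\sum_B|\Pi_B\xi_B-g_{|y_B|^2}(z_B)|^2+E\sum_B\big|E[Q_B\xi_B\mid\mathcal D]\big|^2. \tag{6}$$

The first term is the cost of estimating the shrinkage within each block. The second is what the oracle can gain by leaving the span of the data in each block. We need three lemmas.

**Lemma 2.** *Let $x=\theta+\xi$, where $\theta$ is a fixed $b\times p$ matrix, and suppose that $y$ and the columns of $\xi$ are independent $N(0,\Lambda)$ vectors with $\Lambda\succ0$. If $\Pi$ projects onto the column space of $[x\ y]$, then*

$$E|\Pi\xi-g_{|y|^2}(x)|^2\le Cp\|\Lambda\|_{(p)}.$$

*Proof.* Put $s=\|\Lambda\|_{(p)}$ and $\tau=\operatorname{tr}\Lambda-s$. Since $|g_t(x)|^2\le pt$, the left-hand side is at most $4p(s+\tau)$. We may therefore assume $\tau\ge C_1s$, where $C_1\ge1$ is a large universal constant. Then $\operatorname{tr}\Lambda^2\le s(s+\tau)\le2s\tau$. We make three replacements, each at a cost of at most $Cps$ in mean square.

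*Replacing $|y|^2$ by $\tau$.* The map $t\mapsto\min(\sigma,t^2/\sigma)$ is 2-Lipschitz on $[0,\infty)$. Hence

$$E|g_{|y|^2}(x)-g_\tau(x)|^2\le\frac{4p}{\tau}E(|y|^2-\tau)^2=\frac{4p}\tau(s^2+2\operatorname{tr}\Lambda^2)\le20ps .$$

*Replacing $\Pi$ by the projection $\Pi_x$ onto the column space of $x$.* With $Q_x=I-\Pi_x$,

$$|(\Pi-\Pi_x)\xi|^2=|y^TQ_x\xi|^2/|Q_xy|^2\le|\xi|^2.$$

Given $\xi$, the variable $|Q_xy|^2$ has mean at least $\tau$ and variance at most $4s\tau$. It is thus smaller than $\tau/2$ with probability at most $16s/\tau$. Also, $E[|y^TQ_x\xi|^2\mid\xi]\le s|\xi|^2$. It follows that

$$E|(\Pi-\Pi_x)\xi|^2\le18(s/\tau)E|\xi|^2\le36ps.$$

*Removing the leading noise directions.* Write $\xi=\xi_1+\xi_2$, where $\xi_1$ is the projection of $\xi$ onto the first $p$ eigenvectors of $\Lambda$. Then $E|\Pi_x\xi_1|^2\le ps$.

It remains to bound $E|\Pi_x\xi_2-g_\tau(x)|^2$. Condition on $\xi_1$ and put $\theta'=\theta+\xi_1$. The columns of $\xi_2$ have a covariance matrix $\Lambda_2$ with $\operatorname{tr}\Lambda_2=\tau$ and $\|\Lambda_2\|\le s/p$. Define

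$$A=\theta'^T\theta'+\tau I,\qquad D=A^{-1/2}x^TxA^{-1/2}-I,$$

$$F_1=A^{-1/2}\theta'^T\xi_2,\qquad F_2=\tau^{-1/2}(\xi_2^T\xi_2-\tau I).$$

Direct calculation gives

$$E|F_1|^2\le p^2\|\Lambda_2\|\le ps,\qquad E|F_2|^2=\frac{p(p+1)\operatorname{tr}\Lambda_2^2}{\tau}\le2ps,\qquad \sqrt\tau|D|\le2|F_1|+|F_2|. \tag{7}$$

For a unit vector $v$, the normal vector $xA^{-1/2}v$ has mean squared length 1 and a covariance matrix of norm at most $s/(p\tau)$. By (F2) and (F3), if $C_1$ is large enough,

$$P(\|D\|>1/2)\le2\cdot9^pe^{-cp\tau/s}\le C(s/\tau)^2 .$$

We always have $|\Pi_x\xi_2-g_\tau(x)|^2\le2|\xi_2|^2+2p\tau$. By the Cauchy–Schwarz inequality, the event $\|D\|>1/2$ therefore contributes at most $Cps$.

On the complementary event, $x^Tx\succeq A/2\succeq\tau I/2$. Thus

$$|\Pi_x\xi_2-\tau x(x^Tx)^{-1}|=|(x^Tx)^{-1/2}(x^T\xi_2-\tau I)|\le\sqrt2(|F_1|+|F_2|). \tag{8}$$

Let $v_i$ be orthonormal eigenvectors of $x^Tx$ whose eigenvalues $\sigma_i^2$ are below $\tau$, and collect them in a matrix $T$. Then $0<\tau-\sigma_i^2\le v_i^T(A-x^Tx)v_i$ and $T^TAT\preceq2\tau I$. Consequently,

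$$|\tau x(x^Tx)^{-1}-g_\tau(x)|^2=\sum_i\frac{(\tau-\sigma_i^2)^2}{\sigma_i^2}\le\frac2\tau|T^TA^{1/2}DA^{1/2}T|^2\le8\tau|D|^2. \tag{9}$$

The lemma follows from (7)–(9). ∎

For a block $B$, let $\Delta_B$ be the length of its window, and put $\rho_B=\operatorname{spr}(U_B^T\Sigma^{-1}U_B)$. Define

$$w_B=\begin{cases}1,&b_B<2p+4,\\ \min\{1,(\Delta_B\rho_B/b_B)^2\},&b_B\ge2p+4.\end{cases}$$

These weights are functions of $L$ and the projections $P_B$.

**Lemma 3.** *We have*

$$E\sum_B\big|E[Q_B\xi_B\mid\mathcal D]\big|^2\le p\,E\sum_Bw_B\operatorname{tr}(P_B\Sigma).$$

*Proof.* Let $\mathcal F$ be generated by $\mathcal D$ and all the projections $P_B$. We claim that

$$\big|E[Q_B\xi_B\mid\mathcal F]\big|^2\le w_BE[|\xi_B|^2\mid\mathcal F]. \tag{10}$$

The lemma follows from (10) by Jensen's inequality, since $W$ is independent of $(L,U)$.

Inequality (10) always holds with $w_B$ replaced by 1, so assume $b_B\ge2p+4$. Let $d$ be the rank of $Q_B$, so that $d-1\ge b_B-p-2\ge b_B/2$. Choose a $\mathcal D$-measurable orthonormal basis $v_1,\dots,v_d$ of the range of $Q_B$, and let $K_{ij}=v_iv_j^T-v_jv_i^T$.

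Fix $(L,W,e)$, and consider the transformation that replaces $U_B$ by $U_B\exp(tK_{ij})$ and leaves the other columns of $U$ unchanged. It preserves $z$, $y$ and all block projections. It also preserves Haar measure. Indeed, under Haar measure, the conditional law of $U$ given $U^T[Z\ e]=[z\ y]$ is invariant under right multiplication by any orthogonal matrix that fixes $[z\ y]$.

Write $M=U_B^T\Sigma^{-1}U_B$, let $L_B$ be the submatrix of $L$ indexed by $B$, and put $A=L_BM-ML_B$. At $t=0$, the derivative of $\xi_B$ is $-K_{ij}\xi_B$. By Lemma 1, the derivative of the log density of $U$ is $-\operatorname{tr}(K_{ij}A)/2$. Integrating $\xi_B$ against a bounded $\mathcal F$-measurable test function, changing variables by this transformation and differentiating in $t$, we obtain

$$E\big[K_{ij}\xi_B+\tfrac12\operatorname{tr}(K_{ij}A)\,\xi_B\ \big|\ \mathcal F\big]=0 .$$

Multiply on the left by $K_{ij}$ and sum over $i<j$. As $A$ is skew-symmetric,

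$$\sum_{i<j}K_{ij}^2=-(d-1)Q_B,\qquad \sum_{i<j}\tfrac12\operatorname{tr}(K_{ij}A)K_{ij}=-Q_BAQ_B .$$

This gives the identity

$$(d-1)\,E[Q_B\xi_B\mid\mathcal F]=-E[Q_BAQ_B\,\xi_B\mid\mathcal F].$$

Subtracting multiples of the identity from $L_B$ and $M$ does not change $A$. Hence $\|A\|\le2(\Delta_B/2)(\rho_B/2)$, and so $\|A\|/(d-1)\le\Delta_B\rho_B/b_B$. This proves (10). ∎

**Lemma 4.** *The spectral projection $P_{\rm low}$ of $S$ for the low window satisfies $E\operatorname{tr}(P_{\rm low}\Sigma)\le C\|\Sigma\|$.*

*Proof.* We may assume that $\Sigma$ is diagonal with decreasing entries and that $\|\Sigma\|=1$. We may also assume $m\ge3$, because $\operatorname{rank}P_{\rm low}\le m$. Write $V=\Sigma^{1/2}G$ with $G$ standard normal.

By (F1), the event $\|G\|^2>9N$ contributes at most $re^{-N/2}\le1$. Outside this event, $2^{-J}\ell_1\le t:=9N^{-4}$. It is therefore enough to bound $E\operatorname{tr}(P\Sigma)$, where $P$ is the spectral projection of $S$ for $(0,t]$. Let $d$ be the number of eigenvalues of $\Sigma$ exceeding $N^{-2}$.

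Suppose first that $d\ge m-2$, and let $G_1$ consist of the first $m-2$ rows of $G$. Then $V^TV\succeq N^{-2}G_1^TG_1$, so $\ell_{m-2}^{-1}\le N^2\operatorname{tr}(G_1G_1^T)^{-1}$. By (F1) and Markov's inequality, $P(\ell_{m-2}\le t)\le N^3t$. Since $S$ has rank at most $m$,

$$E\operatorname{tr}(P\Sigma)\le E\operatorname{rank}P\le2+N^4t=11.$$

Suppose next that $d<m-2$. Split the rows of $G$ and $P$, and the diagonal of $\Sigma$, after the first $d$ indices. Then

$$V^TP=G_1^T\Sigma_1^{1/2}P_1+G_2^T\Sigma_2^{1/2}P_2,\qquad \|V^TP\|^2\le t,\qquad\|\Sigma_2\|\le N^{-2}.$$

Multiplying the first equation by $(G_1G_1^T)^{-1}G_1$ gives

$$|\Sigma_1^{1/2}P_1|^2\le2\big(t+N^{-2}\|G_2\|^2\big)\operatorname{tr}(G_1G_1^T)^{-1}.$$

By independence and (F1), the right-hand side has expectation at most $C$. Finally, $|\Sigma_2^{1/2}P_2|^2\le rN^{-2}\le1$, and $\operatorname{tr}(P\Sigma)$ is the sum of these two squared norms. ∎

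We now complete the proof of Theorem 1. Apply Lemma 2 to each block, conditionally on $(L,U)$, with $\Lambda=U_B^T\Sigma U_B$. The sum of the norms $\|U_B^T\Sigma U_B\|_{(p)}$ equals $\operatorname{tr}(H_1\Sigma)$, where $H_1$ is a projection of rank at most $p(Jq+2)$. By (3) and (4), the first term in (6) is at most $Cp\|\Sigma\|_{(k)}$.

For the second term, let $H_2=\sum w_BP_B$, where the sum omits the low block. Then $0\preceq H_2\preceq I$. By Lemmas 3 and 4 and inequality (3), it suffices to prove

$$E\operatorname{tr}H_2\le Ck. \tag{11}$$

Blocks with $b_B<2p+4$ contribute at most $(2p+4)(Jq+2)\le Ck$ to this trace. A larger null block has weight zero. Each remaining block lies in an octave and contributes $\min\{b_B,\Delta_B^2\rho_B^2/b_B\}$.

Consider the $j$th octave, whose windows have length $\Delta=2^{-j}\ell_1/q$. Condition on $L$ and on the spectral projection $P$ of $S$ for this octave, and assume $P\ne0$. Fix a matrix $U_0$ whose columns are an orthonormal basis of the range of $P$. By Lemma 1, the columns of $U$ in the octave have the form $U_0O$, where $O$ is matrix Bingham with parameters $\Psi=U_0^T\Sigma^{-1}U_0$ and the corresponding part of $L$. Since $2^{-j}\ell_1P\preceq S$,

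$$\Delta\|\Psi\|=\Delta\|\Sigma^{-1/2}P\Sigma^{-1/2}\|\le q^{-1}\|\Sigma^{-1/2}S\Sigma^{-1/2}\|.$$

By (F1), the last expression has expectation at most $CN/q$, whatever the condition number of $\Sigma$. By Theorem 3, the expected contribution of all $J$ octaves is at most

$$CJ\,\frac Nq\,\log^2N\le C\sqrt{pN}\log^2N .$$

This proves (11) and the theorem. ∎

### 5.3. Proof of Theorem 2 and Corollary 1

By scaling, take $\sigma=1$. We may also decrease $\epsilon$, and we assume $r\epsilon\le10^{-4}$. Put $b=\min(u,p)$ and $K=\lfloor u/b\rfloor$, so that $u/2\le Kb\le u$. Let $P_1,\dots,P_K$ be mutually orthogonal coordinate projections of rank $b$, and let $P_0=I-\sum_{i\ge1}P_i$. Take $\mu=0$ and

$$\Sigma=\sum_{i=1}^K\omega_iP_i+\epsilon P_0,\qquad \omega_i=\frac12+\frac i{2K}.$$

Give the columns of $\Theta$ independent $N(0,\sum_{i\ge1}\omega_iP_i)$ priors. The resulting parameters satisfy (2) with dimension $Kb$. Put

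$$R_0=pb\sum_{i=1}^K\omega_i\ge pu/4.$$

On the first $Kb$ coordinates the prior and noise variances are equal. Hence every estimator has prior average risk at least $R_0/2$. We will construct, for each $\Theta$, an equivariant estimator $\delta_\Theta$ whose risk at $\Theta$ has prior average at most $15R_0/32$. This will prove the theorem.

*An ideal rule.* Let

$$W_i=\Theta^TP_i\Theta/(b\omega_i),\qquad M_i=W_i(I+W_i)^{-1},\qquad \delta^0=\sum_{i=1}^KP_iZM_i.$$

The risk of $\delta^0$ at $\Theta$ is $b\sum_i\omega_i\operatorname{tr}M_i$. Under the prior, $bW_i$ is a $p\times p$ standard Wishart matrix with $b$ degrees of freedom. Its first three powers have expected traces

$$bp,\qquad bp(b+p+1),\qquad bp(b^2+p^2+3bp+3b+3p+4).$$

A uniformly chosen eigenvalue $w$ of $W_i$ therefore satisfies

$$Ew=1,\qquad \nu:=E(w-1)^2=\frac{p+1}b\ge1,\qquad E(w-1)^3=\frac{p^2+3p+4}{b^2}\le2\nu^2 .$$

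Thus $E[(w-1)^2(1+w)]\le4\nu^2$, and the Cauchy–Schwarz inequality gives $E[(w-1)^2/(1+w)]\ge1/4$. Since

$$\frac w{1+w}=\frac12+\frac{w-1}4-\frac{(w-1)^2}{4(1+w)},$$

the prior average risk of $\delta^0$ is at most $7R_0/16$.

*An equivariant version.* Let $h=1/(4K)$, and let $\hat P_i$ be the spectral projection of $\hat\Sigma=S/m$ for the interval $(\omega_i-h,\omega_i+h)$. These intervals are disjoint. For each fixed $\Theta$, the rule

$$\delta_\Theta=\mathcal T(Z),\qquad\text{where }\ \mathcal T(x)=\sum_{i=1}^K\hat P_ixM_i,$$

is equivariant.

We compare $\hat P_i$ with $P_i$ by a weighted perturbation argument in the spirit of [13]. Put $\zeta=\omega_i+h\sqrt{-1}$, let $D$ be diagonal with entries $|\Sigma_{ll}-\zeta|$, and define

$$F_i=D^{-1/2}(\hat\Sigma-\Sigma)D^{-1/2},\qquad T=D^{-1}(\Sigma-\zeta I).$$

The matrix $T$ is unitary. For a unit vector $v$ in the range of $P_i$,

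$$h\,v^T(\hat\Sigma-\zeta I)^{-1}v=v^T(T+F_i)^{-1}v .$$

If $\|F_i\|\le1/2$, the right-hand side is within $2\|F_i\|$ of $v^TT^{-1}v=\sqrt{-1}$. By the spectral theorem, the imaginary part of the left-hand side is at most $1-v^T(I-\hat P_i)v/2$. Hence

$$v^T(I-\hat P_i)v\le4\|F_i\|, \tag{12}$$

and this holds trivially when $\|F_i\|>1/2$.

The matrix $\Lambda=D^{-1}\Sigma$ satisfies $\|\Lambda\|\le4K$ and $\operatorname{tr}\Lambda\le CbK\log(2K)$. By (F4),

$$E\|F_i\|\le C(\sqrt\chi+\chi),\qquad \chi=bK^2\log(2K)/m .$$

We have $m\ge n/2$. If $u<p$, then $\chi\le u/m\le2c_0$. If $u\ge p$, then $\chi\le u^2\log(2u)/(pm)\le4c_0^2$. We may therefore choose $c_0$ so that $E\|F_i\|\le1/40000$ for all $i$.

Now write

$$\delta_\Theta-\delta^0=\mathcal T(P_0Z)+\sum_{i=1}^K\{\mathcal T(P_iZ)-P_iZM_i\}.$$

Changing the signs of $P_i\Theta$ and $P_iW$ together preserves the joint law of parameters and data. It changes the sign of the term with index $i$ and leaves the others unchanged. The terms are therefore orthogonal in mean square.

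Both $\mathcal T$ and $x\mapsto xM_i$ are self-adjoint with spectrum in $[0,1]$, and they agree on matrices of the form $\hat P_ix$. Hence the term with index $i\ge1$ has norm at most $|(I-\hat P_i)P_iZ|$. Under the joint law, the columns of $P_iZ$ are $N(0,2\omega_iP_i)$ and independent of $S$. By (12) and $R_0\ge p/2$,

$$E|\delta_\Theta-\delta^0|^2\le pr\epsilon+8R_0\max_iE\|F_i\|\le R_0/2500 .$$

By Minkowski's inequality, the prior average risk of $\delta_\Theta$ is at most $(\sqrt7/4+1/50)^2R_0<15R_0/32$. This proves Theorem 2. ∎

For Corollary 1, put $A(t)=\sum_{j\le t}a_j$, and note that $A(t)/t$ is nonincreasing on the positive integers. Since $k\le C_\gamma\lfloor\sqrt{np}\rfloor\log^2n$, the upper bound follows from Theorem 1.

For the lower bound, let $u_0=\lfloor c_0\sqrt{np/\log n}\rfloor$, which is positive when $n\ge n_0$. Then

$$A(\sqrt{np})\le C\sqrt{\log n}\,A(u_0)\le C\log^{3/2}n\ \max_{u\le u_0}ua_u .$$

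The maximum is attained at some $u\le r$. Apply Theorem 2 with this $u$, with $\sigma^2=a_u$ and with $\epsilon=a_r$. The resulting covariance matrix satisfies $\lambda_j(\Sigma)\le a_j$ for all $j$. ∎

### 5.4. Proof of Theorem 3

Replace $(L,\Psi)$ by $(-L/\Delta,\Delta\Psi/2)$. The intervals then have length 1, and the density of $O$ is proportional to $\exp\operatorname{tr}(LM)$, where $M=O^T\Psi O$. Put $\kappa=\|\Psi\|$, which we may assume to be positive. It suffices to prove

$$E\sum_B\min\{b_B,\rho_B^2/b_B\}\le C\kappa\log^2(2d). \tag{13}$$

*Step 1: a bound on the moment generating function.* We show that every symmetric $K$ with trace zero satisfies

$$\log E\,e^{\operatorname{tr}(KM)}\le\kappa\,\sup_{t\in\mathbb R}\big\{\operatorname{tr}(L+K-tI)_+-\operatorname{tr}(L-tI)_+\big\}. \tag{14}$$

For $x\in\mathbb R^d$, define

$$\Phi(x)=\log\int\exp\operatorname{tr}\{\operatorname{diag}(x)O^T\Psi O\}\,dO,$$

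where $dO$ is Haar measure. This function is convex and symmetric in its arguments. Its partial derivatives lie in $[0,\kappa]$, because they are expectations of diagonal entries of $O^T\Psi O$.

Let $x$ and $x'$ list the eigenvalues of $L$ and $L+K$ in decreasing order. By invariance of Haar measure, the left-hand side of (14) equals $\Phi(x')-\Phi(x)$. Put $\psi=\nabla\Phi(x')$. Convexity and symmetry imply $\psi_1\ge\dots\ge\psi_d$. Let $s_j=\sum_{i\le j}(x_i'-x_i)$, so that $s_d=0$. Convexity and summation by parts give

$$\Phi(x')-\Phi(x)\le\sum_i\psi_i(x_i'-x_i)=\sum_{j<d}(\psi_j-\psi_{j+1})s_j\le\kappa\max_{j\le d}s_j .$$

For $t=x_j$, we have

$$\sum_{i\le j}x_i=jt+\operatorname{tr}(L-tI)_+,\qquad \sum_{i\le j}x_i'\le jt+\operatorname{tr}(L+K-tI)_+.$$

This proves (14).

*Step 2: perturbing many blocks at once.* Let $\mathcal J$ be any set of blocks. For each $B\in\mathcal J$, let $v_B$ and $v_B'$ be fixed unit vectors supported on $B$. For $h>0$, take

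$$K=\sum_{B\in\mathcal J}K_B,\qquad K_B=h(v_Bv_B^T-v_B'v_B'^T).$$

The difference of traces in (14) is a sum over the blocks in $\mathcal J$. Each block contributes at most $h$, because $K_B\preceq hv_Bv_B^T$.

A block contributes zero if its interval is at distance greater than $h$ from $t$. Indeed, $\|K_B\|\le h$, so the restrictions of $L-tI$ and $L+K-tI$ to such a block are both positive definite or both negative definite, and they have the same trace. At most $2h+3$ intervals lie within distance $h$ of $t$. Therefore,

$$E\exp\Big\{h\sum_{B\in\mathcal J}(v_B^TMv_B-v_B'^TMv_B')\Big\}\le\exp\{\kappa h(2h+3)\}. \tag{15}$$

The essential point is that the right-hand side does not grow with the number of blocks in $\mathcal J$.

*Step 3: the ordered spreads.* For $a=1,2,4,\dots$, consider the blocks with $a\le b_B<2a$. Let $\rho_{(1)}\ge\rho_{(2)}\ge\cdots$ be their spreads.

After subtraction of a multiple of the identity, the submatrix of $M$ indexed by $B$ has norm $\rho_B/2$. By (F3), a fixed net with at most $9^{2a}$ points thus contains vectors $v_B,v_B'$ with

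$$v_B^TMv_B-v_B'^TMv_B'\ge\rho_B/2.$$

Sum (15) over all sets of $j$ such blocks and all choices of net points. With $\alpha=\log d+4a\log9$, this gives

$$E\exp\{hj\rho_{(j)}/2\}\le\exp\{j\alpha+\kappa h(2h+3)\}.$$

If $Y\ge0$ and $Ee^Y\le e^A$ with $A\ge1$, then $P(Y>A+t)\le e^{-t}$, and so $EY^2\le6A^2$. Hence

$$(E\rho_{(j)}^2)^{1/2}\le C\Big(\frac\alpha h+\frac{\kappa h}j+\frac\kappa j\Big).$$

Choosing $h=\sqrt{\alpha j/\kappa}$ yields $E\rho_{(j)}^2\le C(\alpha\kappa/j+\kappa^2/j^2)$. It follows that

$$E\min\Big\{2a,\frac{\rho_{(j)}^2}a\Big\}\le C\frac{\alpha\kappa}{aj}+C\min\Big\{a,\frac{\kappa^2}{aj^2}\Big\}\le C\,\frac\kappa j\Big(1+\frac{\log d}a\Big),$$

where the last minimum was bounded by the geometric mean of its two entries.

Summing over $j\le d$ gives at most $C\kappa\log(2d)(1+a^{-1}\log d)$. Summing this over the powers of two $a\le d$ proves (13). ∎
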